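# Multi-Layer Graphical Model: Sharp Threshold for Random Sparse Factors

Claude

*Autonomous unpublished manuscript*

## 1 Discussion about the Model

Consider $K$ categories measured on the same $p$ variables. The multi-layer model of Hu [1] builds their precision matrices from $r$ shared networks,

$$\Omega^k=\Theta_0+\sum_{l=1}^r u_{lk}\Theta_l,\qquad k\in[K].\tag{1}$$

That note discusses orthonormal loadings and partitions. It leaves open the identifiability of sparse loadings, and asks whether the structure improves the accuracy as $K$ grows. We answer both questions, with exact constants, for a random model in which loadings and networks are both sparse. The number of networks far exceeds both dimensions of the unfolded data.

Let $U\in\mathbb R^{K\times r}$ and $V\in\mathbb R^{P\times r}$ have columns $\mathbf u_l$ and $\mathbf v_l$. All entries are independent, with

$$\mathbb P(U_{kl}\neq0)=\alpha=a/K,\qquad \mathbb P(V_{jl}\ne0)=\beta=b/P.$$

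The nonzero entries of $V$ are fair signs. The nonzero entries of $U$ are either all equal to 1 (overlapping memberships) or fair signs. Put $X=UV^T$. Each entry of $X$ has variance $m=r\alpha\beta$. All scalar parameters are known, and the data $\mathcal D$ take one of two forms.

1. **Additive noise.** We observe $Y=X+\sigma Z$, where $Z$ has independent standard Gaussian entries. The signal-to-noise ratio is $\lambda=m/\sigma^2$.

2. **Gaussian samples.** Here $P=p(p-1)/2$, and $A^k$ is the symmetric matrix with zero diagonal whose upper triangle is row $k$ of $X$. We observe $n$ samples from $N(0,(\Omega^k)^{-1})$ for each $k$, where $\Omega^k=I+\theta A^k$. This is (1) with $\Theta_0=I$ and with edge weights $\theta\mathbf v_l$ in $\Theta_l$. On the negligible event $\|\theta A^k\|_{op}>1/2$ we set $\Omega^k=I$. Put $\sigma^2=1/(n\theta^2)$ and $\lambda=m/\sigma^2$.

Define

$$R=\frac{r\{a\log(K/a)+b\log(P/b)\}}{KP},\qquad \psi(\lambda)=\frac12\log(1+\lambda),\qquad L=\log(KP).$$

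We let $K,P\to\infty$ and assume the following throughout.

- **(A1)** $a\asymp b$, $b/L\to\infty$, and $\max(a,b)^2\le(KP)^{-\gamma}\min(K,P)$ for a fixed $\gamma>0$.
- **(A2)** $R$ and $\lambda$ stay in a compact subset of $(0,\infty)$. In Case 2, $n/p\to\infty$.

For example, $K\asymp P\asymp N$ and $a=b=N^{1/3}$ give $r\asymp N^{5/3}/\log N$.

**The threshold is $R=\psi(\lambda)$**, the Shannon capacity of the Gaussian channel. Under (A1) and (A2), Theorems 3.1 and 4.1 show three things.

- The mutual information per entry is $\min\{R,\psi(\lambda)\}+o(1)$.
- If $\limsup(R-\psi)<0$, almost all loadings and networks can be recovered with vanishing relative error.
- If $\liminf(R-\psi)>0$, no estimator has nonvanishing average correlation with them, and entrywise linear shrinkage is asymptotically optimal for $X$.

In Case 2 the critical sample size is therefore $n^*=(e^{2R}-1)/(\theta^2m)$. These statements concern the random model above. No efficient algorithm is claimed.

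**Notation.** Let $d=r\alpha$, the mean number of networks in one layer. The assumptions give

$$m\asymp\sigma^2\asymp b/L,\quad d\asymp P/L,\quad db=Pm,\quad rb\asymp KP/L,\quad \alpha,\beta,m\alpha,m\beta\le e^{-\gamma L}.$$

They also give $\log r\le L$ and $H(U,V)=KP(R+o(1))$. We write $H$ and $h$ for discrete and differential entropy, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The constants $c,C$ depend only on the constants in (A1) and (A2).

For a finite-valued random vector $\xi$, let $\operatorname{mmse}(\xi|\mathcal F)=\mathbb E\|\xi-\mathbb E[\xi|\mathcal F]\|^2$. Let $G_s(\xi)=\sqrt s\,\xi+N$, where $N$ is fresh standard Gaussian noise. Two such observations are equivalent to one whose strength is the sum. We use four standard facts.

- **(T1)** $\frac{\partial}{\partial s}I(\xi;G_s(\xi)|\mathcal F)=\frac12\operatorname{mmse}(\xi|\mathcal F,G_s(\xi))$ [2].
- **(T2)** $\mathbb E_Qf\le \mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^f$ (Donsker–Varadhan).
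- **(T3)** Let a rectangular or symmetric matrix $M$, with dimensions at most $N$, have independent centered entries bounded by $B$. If the variances in each row and column sum to at most $v$, then $\mathbb P(\|M\|_{op}>C\sqrt v+t)\le2Ne^{-t^2/(CB^2)}$ [3].
- **(T4)** A convex $B$-Lipschitz function $f$ of independent fair signs satisfies $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/(CB^2)}$ [4].

Let $T_l=\operatorname{supp}\mathbf v_l$. Call $V$ *regular* if the following three conditions hold, and define regularity of $U$ in the same way.

- $|T_l|=(1+o(1))b$ for all $l$.
- $|T_l\cap T_{l'}|\le C$ for all $l\ne l'$.
- Every pair $j\ne j'$ lies in at most $6r\beta^2+20L$ supports.

**Proposition 1.** *The matrix $V$ is regular with probability at least $1-e^{-10L}$. In that case, for fixed $\eta>0$ and every set $T$ with $|T|\le2b$, at most $3/\eta$ indices satisfy $|T\cap T_l|\ge\eta b$. For any bounded number of indices, $\sum|T\cap T_l|\le|T|+O(1)$. The same holds for $U$.*

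*Proof.* The first and third conditions follow from Chernoff's bound and a union bound. The second follows from $\mathbb P(|T_l\cap T_{l'}|\ge C)\le(P\beta^2)^C\le e^{-\gamma CL}$. Inclusion–exclusion gives the bound on the sum. Applied to $\lceil3/\eta\rceil$ indices with large intersections, it would give $3b\le2b+O(1)$. □

**Proposition 2.** *(a) For any observations $\mathcal F,\mathcal S$ and any $s>0$,*

$$\operatorname{mmse}(\xi|\mathcal F,\mathcal S)\ge\frac2s\{I(\xi;G_s(\xi)|\mathcal F)-I(\xi;\mathcal S|\mathcal F)\}\ge\operatorname{mmse}(\xi|\mathcal F,G_s(\xi))-\frac2sI(\xi;\mathcal S|\mathcal F).$$

*(b) Uniformly in $0\le s\le2\log(1/\beta)$, we have $I(V;G_s(V))\ge srb/2-o(KP)$. The analogous bound holds for $U$.*

*Proof.* (a) We have $I(\xi;G_s|\mathcal F)\le I(\xi;\mathcal S|\mathcal F)+I(\xi;G_s|\mathcal F,\mathcal S)$. Apply (T1) and the monotonicity of the mmse in $s$.

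(b) Take one entry $x$ and $s\le(2-\epsilon)\log(1/\beta)$. On $\{x\ne0\}$, the posterior odds of that event are at most $2\beta e^{s/2+\sqrt s|N|}$, which tends to zero in probability. Hence $\mathbb E(\mathbb E[x|G_s])^2=\mathbb E(x\,\mathbb E[x|G_s])=o(\beta)$. Integrate (T1) and let $\epsilon\to0$. □

**Proposition 3.** *Case 2 can be coupled with Case 1 so that a statistic $\tilde Y$ of $\mathcal D$ satisfies $\mathbb E\|\tilde Y-Y\|^2=o(KPm)$. In both cases,*

$$I(U,V;\mathcal D)\le KP(\psi+o(1)),\qquad I(U,V;\mathcal D,G)\ge I(U,V;Y,G)-o(KP),\tag{2}$$

*where $G$ is empty or is a Gaussian observation of $X$ or of $(U,V)$.*

*Proof.* In Case 1, take $\tilde Y=Y$ and use the Gaussian maximum-entropy bound.

In Case 2, fix a layer and drop its index. Given $U$ and the supports of $V$, the entries of $A$ are independent and symmetric. With probability at least $1-e^{-11L}$, they are bounded by $C(m+L)$ and the variances in each row sum to at most $Cmp$. Since $m\le b\le pe^{-\gamma L/2}$, (T3) gives

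$$\|\theta A\|_{op}\le C\sqrt{p/n}=o(1)$$

outside an event of probability $e^{-10L}$. That event is negligible in the moments below.

Write the sample covariance as $S=\Sigma^{1/2}(W/n)\Sigma^{1/2}$, where $\Sigma=\Omega^{-1}$. Bartlett's decomposition gives $W=BB^T$ with $B$ lower triangular. Its entries are independent, with $B_{ij}\sim N(0,1)$ for $i>j$ and $B_{jj}^2\sim\chi^2_{n-j+1}$. Thus

$$\mathbb E(W_{ij}/\sqrt n-B_{ij})^2=O(p/n),\qquad i>j.$$

Also $\|I-\Sigma-\theta A\|=o(\theta\|A\|)$ and $\|\Sigma^{1/2}-I\|_{op}=o(1)$. The off-diagonal entries of $(I-S)/\theta$ therefore equal those of $A$ plus $-\sigma B_{ij}$, up to a total mean square of $o(Pm)$. This is the required coupling.

For the first inequality in (2), use the entries on and above the diagonal as coordinates. Maximum entropy gives $h(\sqrt nS)\le\frac P2\log\{2\pi e(1+\lambda)\}+o(P)$. The Jacobians of $B\mapsto W$ and $W\mapsto S$ give

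$$h(\sqrt nS|A)=h(B)+p\log2+\sum_j(p-j+1)\mathbb E\log\frac{B_{jj}}{\sqrt n}+\frac{p+1}2\mathbb E\log\det\Sigma=\frac P2\log(2\pi e)+o(P).$$

Subtract, and sum over the conditionally independent layers.

For the second inequality, let $Y^\circ=Y+\delta\sigma Z'$ with fresh noise $Z'$. By (T1), replacing $Y$ with $Y^\circ$ loses at most $KP\lambda\delta^2/2$ nats. Moreover,

$$I(U,V;Y^\circ|\mathcal D,G)\le h(Y^\circ-\tilde Y)-h(\delta\sigma Z')\le\frac{\mathbb E\|Y-\tilde Y\|^2}{2\delta^2\sigma^2}.$$

Let $\delta\to0$ slowly. □

## 2 Information in One More Layer

The key step says that uncertainty about $V$ forces the entries of a new layer to be informative, whatever the posterior of $V$ looks like. The error term measures only how much that uncertainty drops under a weak Gaussian observation.

**Proposition 4.** *Let $\mathcal F$ be any observation jointly distributed with $V$, and fix $\epsilon\in(0,1)$. Let $w$ be distributed as a row of $U$, and let $z$ be standard Gaussian. Let $J$ contain each $j\in[P]$ independently with probability $t\le1-\epsilon$. Take $w,z,J$ independent of each other and of $(V,\mathcal F)$. Put $y=Vw+\sigma z$, $\Delta=\sqrt L$, and*

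$$x=\frac{\operatorname{mmse}(V|\mathcal F)}{rb},\qquad\omega=x-\frac{\operatorname{mmse}(V|\mathcal F,G_{2\Delta}(V))}{rb}.$$

*Then, uniformly in $\mathcal F$ and $t$,*

$$\sum_{j=1}^PI(V;y_j|\mathcal F,w,J,y_{J\setminus\{j\}})\ge P\{\psi x-C\epsilon^{-1}\sqrt\omega-o(1)\}.\tag{3}$$

*The same holds with $(V,b,P)$ and $(U,a,K)$ exchanged.*

*Proof.* The argument does not use the sign distributions, so it covers both orientations.

*Step 1: reveal the likely entries.* Let $\delta=L^{-1/4}$ and

$$\mathcal A=\{(j,l):\mathbb P(V_{jl}\ne0|\mathcal F)>\delta\}.$$

Let $\xi$, with columns $\xi_l$, equal $V$ outside $\mathcal A$ and zero on $\mathcal A$. Let $\mathcal S$ consist of the entries of $V$ on $\mathcal A$ and the numbers

$$\sum_l\xi_{jl},\qquad \tau_j=\alpha\sum_l\xi_{jl}^2,\qquad j\in[P].$$

Since $\mathbb E|\mathcal A|\le rb/\delta$, we have $H(\mathcal S|\mathcal F)\le Crb/\delta+CPL=o(rb\Delta)$.

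Let $E=\operatorname{supp}w$, and let $V_E$ denote the columns indexed by $E$. The pair $(w,V_E)$ carries at most $\alpha H(V)=o(rb)$ further nats about $V$. Define

$$\mu_l=\operatorname{mmse}(\mathbf v_l|\mathcal F,\mathcal S,w_{-l},V_{E\setminus\{l\}},G_\Delta(V)).$$

Proposition 2(a), with $s=\Delta$, gives

$$\sum_l\mu_l\ge\operatorname{mmse}(V|\mathcal F,G_\Delta(V),\mathcal S,w,V_E)\ge rb(x-\omega-o(1)).$$

The matrix $V-\xi$ is known from $(\mathcal F,\mathcal S)$, so $g_l:=\mathbb E\|\xi_l\|^2-\mu_l\ge0$. The definition of $\mathcal A$ gives $(1-\delta)\mathbb E\|\xi\|^2\le rbx$. Consequently,

$$\mathbb E\|\xi\|^2\ge rb(x-\omega-o(1)),\qquad\sum_lg_l\le rb(\omega+o(1)).\tag{4}$$

*Step 2: chain rule.* Give the indices independent uniform labels in $[0,1]$. Reveal the columns in $E$ in decreasing order of label. Fix an index $l$, its label $\nu$, and a value $w_l\ne0$.

Let $\mathcal H$ contain $\mathcal F$, $\mathcal S$ and the triples $(q,w_q,\mathbf v_q)$ revealed before $l$. Let $O$ be the set of unrevealed indices other than $l$. Given $\mathcal H$, the $w_q$ with $q\in O$ are independent of each other and of $V$. Each is nonzero with probability $\alpha'\le\nu\alpha/(1-\alpha)$, and they have a common mean $\bar w$. The corresponding term in the chain rule is

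$$\mathcal I=I(\mathbf v_l;y|\mathcal H,w_O)=I(\mathbf v_l;y,w_O|\mathcal H).$$

Put $D=\operatorname{diag}\{(\sigma^2+\nu\tau_j)^{-1}\}$ and $e_l=\mathbb E\,\xi_l^TD\xi_l=O(L)$. We claim that

$$\mathcal I\ge\tfrac12e_l-CL\sqrt{g_l/b}-o(L).\tag{5}$$

In proving this we may assume $\mathcal I\le e_l/2$.

*Step 3: proof of (5).* The vector

$$\rho=(w_l-\bar w)\xi_l+\sum_{q\in O}(w_q-\bar w)\xi_q+\sigma z$$

is a function of $(\mathcal H,w_O,y)$, because $V-\xi$ and $\sum_q\xi_q$ are known. Draw $\mathbf v'$ from the law of $\mathbf v_l$ given $(\mathcal H,w_O,y)$, independently of everything else. Obtain $\xi'$ from $\mathbf v'$ by deleting the entries in $\mathcal A$, and put $\varphi=w_lD\xi'$. Then

$$I(\mathbf v';V,w_O,z|\mathcal H)=\mathcal I,\qquad\mathbb E\langle\varphi,\rho\rangle=(1-w_l\bar w)e_l,\qquad\mathbb E\,\xi'^TD\xi'=e_l.\tag{6}$$

The first identity is the Markov property. The other two follow by exchanging $\mathbf v'$ and $\mathbf v_l$.

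Write $c_q=\langle\varphi,\xi_q\rangle$ and $o_q=|\operatorname{supp}\mathbf v'\cap T_q|$, so that $|c_q|\le o_q/\sigma^2$. Choose a constant $\eta>0$ with $\eta b/\sigma^2\le\gamma L/2$. Let $\mathcal E$ be the event that $V$ is regular and $|\operatorname{supp}\mathbf v'|\le2b$. Define

$$W=\sum_{q\in O:\ o_q<\eta b}(w_q-\bar w)c_q+\sigma\langle\varphi,z\rangle.$$

Consider the reference law under which $\mathbf v'$ is independent of $(V,w_O,z)$ given $\mathcal H$. Under this law,

$$\log\mathbb E[e^W|\mathcal H,V,\mathbf v']\le\frac{\sigma^2}2\|\varphi\|^2+\frac{\alpha'}2\sum_{q:\ o_q<\eta b}c_q^2e^{|c_q|}.$$

The indices with $o_q=1$ contribute at most $(1+o(1))\frac\nu2\sum_j\varphi_j^2\tau_j$. On $\mathcal E$, we have $\sum_qo_q(o_q-1)\le4b^2(6r\beta^2+20L)$. Hence the indices with $2\le o_q<\eta b$ contribute at most

$$Cb^2\sigma^{-4}(m\beta+\alpha L)e^{\gamma L/2}=o(1).$$

On $\mathcal E$, the logarithmic moment is therefore at most $\frac12\xi'^TD\xi'+o(L)$. By (T2) and (6),

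$$\mathcal I\ge\mathbb E[1_{\mathcal E}W]-\tfrac12e_l-o(L).$$

Let $\Gamma=\max_{q\in[r]}|c_q|$. Proposition 1 gives $|W-\langle\varphi,\rho\rangle|\le C\Gamma$ on $\mathcal E$. The complement of $\mathcal E$ is negligible, since it has probability at most $2e^{-10L}$ and $|\langle\varphi,\rho\rangle|\le2rP+\|z\|_1$. Thus

$$\mathcal I\ge\tfrac12e_l-C\,\mathbb E\Gamma-o(L).\tag{7}$$

To bound $\mathbb E\Gamma$, let $\mathcal S^*$ consist of $V$, the index attaining $\Gamma$, and the sign of the corresponding $c_q$. By (6),

$$I(\mathbf v';\mathcal S^*|\mathcal H)\le\mathcal I+\log(2r)=O(L).$$

Apply Proposition 2(a) to $\mathbf v'$. Since $(\mathbf v',\mathcal H)$ has the law of $(\mathbf v_l,\mathcal H)$, this gives $\operatorname{mmse}(\mathbf v'|\mathcal H,\mathcal S^*)\ge\mu_l-CL/\Delta$. Equivalently,

$$\mathbb E\|\mathbb E[\xi'|\mathcal H,\mathcal S^*]\|^2\le g_l+CL/\Delta.$$

Now $\Gamma$ is the inner product of $\xi'$ with an $(\mathcal H,\mathcal S^*)$-measurable vector whose mean squared norm is at most $Cb/\sigma^4$. Cauchy–Schwarz gives $\mathbb E\Gamma\le CL\sqrt{g_l/b}+o(L)$. With (7), this proves (5).

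*Step 4: from the layer to its entries.* Sum (5) over $l$ with weight $\alpha$, and integrate over $\nu$. By (4) and $dL\asymp P$,

$$I(V;y|\mathcal F,\mathcal S,w)\ge\Psi-P(C\sqrt\omega+o(1)),\qquad\Psi=\frac12\sum_j\mathbb E\log(1+\tau_j/\sigma^2).\tag{8}$$

Let $\phi(t)$ be the left side of (3) with $\mathcal S$ added to the conditioning. Further conditioning lowers the entropy of $y_j$ and leaves the noise entropy unchanged. So $\phi$ is nonincreasing and is at most the left side of (3).

The function $\phi$ is the derivative of $t\mapsto I(V;y_J|\mathcal F,\mathcal S,w,J)$. Its integral over $[0,1]$ is thus the left side of (8). Given $(\mathcal F,\mathcal S)$, the variance of $(\xi w)_j$ is at most $\tau_j$, so maximum entropy gives $\phi(0)\le\Psi$. It follows that

$$\Psi-\phi(t)\le\epsilon^{-1}P(C\sqrt\omega+o(1)).$$

Finally, concavity gives $\frac12\log(1+\tau_j/\sigma^2)\ge\psi\min(\tau_j/m,1)$. Also $\mathbb E(\tau_j-m)_+=o(m)$, because $\tau_j\le\alpha\sum_lV_{jl}^2$. By (4), $\Psi\ge P\psi(x-\omega-o(1))$. □

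We now exchange the entries of $Y$ for direct observations of both factors.

**Proposition 5.** *For $0\le s\le\gamma L$,*

$$I(U,V;Y,G_s(U,V))\ge\min\{KPR,\ KP\psi+sr(a+b)/2\}-o(KP).\tag{9}$$

*Proof.* Put $c_U=\kappa\{2\log(1/\alpha)-s\}$ and $c_V=\kappa\{2\log(1/\beta)-s\}$. Here $\kappa$ is the largest number in $[0,1]$ such that

$$r(ac_U+bc_V)/2\le KP\psi.\tag{10}$$

Fix $\epsilon>0$. For $t\in[0,1-\epsilon]$ and $s'\in[s,s+L^{3/4}]$, observe each entry of $Y$ independently with probability $t$, at known locations. Observe also

$$G_{s'+(1-t)c_U}(U)\qquad\text{and}\qquad G_{s'+(1-t)c_V}(V).$$

Let $\Phi(t,s')$ be the information these observations carry about $(U,V)$. Let $ra\,x_U$ and $rb\,x_V$ be the resulting mmse of $U$ and $V$. By (T1),

$$\partial_t\Phi=\sum_{k,j}I(U,V;Y_{kj}|\text{the other observations})-\frac r2(ac_Ux_U+bc_Vx_V).\tag{11}$$

In the terms with first index $k$, condition further on row $k$ of $U$. This can only lower them. Apply Proposition 4, with $\mathcal F$ consisting of the observations that do not involve that row.

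The resulting $x=x(t,s')$ is at least $x_V$, lies in $[0,1]$, and is nonincreasing in $s'$. Moreover,

$$\omega\le x(t,s')-x(t,s'+2\Delta).$$

The average of $\omega$ over $s'$ is therefore at most $2\Delta/L^{3/4}=o(1)$. Thus the sum in (11) is at least $KP\psi x_V$, up to an error whose average over $s'$ is $o(KP)$.

The transposed proposition gives the same bound with $x_U$. Taking the larger of the two and using (10), the average of $\partial_t\Phi$ is at least $-o(KP)$, uniformly in $t$.

By Proposition 2(b), $\Phi(0,s')$ is at least the right side of (9). By (T1), $\Phi(1-\epsilon,s')$ exceeds the left side by at most

$$r(a+b)(L^{3/4}+2\epsilon L)/2\le(C\epsilon+o(1))KP.$$

Integrate in $t$ and let $\epsilon\to0$. □

## 3 Accuracy

**Theorem 3.1.** *Assume (A1) and (A2). In both cases,*

$$I(U,V;\mathcal D)=KP\{\min(R,\psi(\lambda))+o(1)\},$$

*and*

$$\frac{\operatorname{mmse}(X|\mathcal D)}{KPm}=\begin{cases}o(1),&\limsup(R-\psi)<0,\\[2pt] (1+\lambda)^{-1}+o(1),&\liminf(R-\psi)>0.\end{cases}$$

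*Proof.* The information formula follows from (2), from (9) with $s=0$, and from $H(U,V)=KP(R+o(1))$.

Suppose $\liminf(R-\psi)>0$. The estimator $\lambda\tilde Y/(1+\lambda)$ gives the upper bound. For the lower bound, let $G=G_{s/m}(X)$ with a small fixed $s$. The pair $(Y,G)$ is equivalent to Case 1 with ratio $\lambda+s$. By (T1), (2) and the information formula,

$$\operatorname{mmse}(X|\mathcal D)\ge\frac{2m}sI(X;G|\mathcal D)\ge\frac{2KPm}s\{\psi(\lambda+s)-\psi(\lambda)-o(1)\}.$$

Let $s\to0$.

Suppose $\limsup(R-\psi)<0$. Split the data into conditionally independent parts $\mathcal D_1,\mathcal D_2$, with ratios asymptotic to $(1-\epsilon)\lambda$ and $\epsilon\lambda$. In Case 1 this is Gaussian noise splitting, and in Case 2 it is sample splitting. For small fixed $\epsilon$, the information formula gives $H(U,V|\mathcal D_1)=o(KP)$.

By Proposition 3, $\mathcal D_2$ has a statistic $X+\sigma_2Z+e$, with $\sigma_2^2=O(m)$ and $\mathbb E\|e\|^2=o(KPm)$. The Gaussian matrix $Z$ is independent of $(U,V,\mathcal D_1)$.

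Draw $(U',V')$ from the posterior given all the data, and put $X'=U'V'^T$. Then

$$I(Z;X,X')\le H(U',V'|\mathcal D_1)=H(U,V|\mathcal D_1)=o(KP).$$

By (T2), $\mathbb E\|\mathbb E[Z|X,X']\|^2\le2I(Z;X,X')=o(KP)$. The matrices $X$ and $X'$ have the same expected inner product with every statistic of the data. Hence

$$\tfrac12\mathbb E\|X-X'\|^2=\mathbb E\langle X'-X,\sigma_2Z+e\rangle\le(\mathbb E\|X-X'\|^2)^{1/2}\,o(\sqrt{KPm}).$$

The left side equals $\operatorname{mmse}(X|\mathcal D)$. □

**Remark 1.** In Case 2, the least possible value of $\mathbb E\sum_k\|\hat\Omega^k-\Omega^k\|^2$ is

$$\frac{Kp^2}{n}\Big(\frac{\lambda}{1+\lambda}+o(1)\Big)\ \text{ if }\limsup\frac n{n^*}<1,\qquad o\Big(\frac{Kp^2}n\Big)\ \text{ if }\liminf\frac n{n^*}>1.$$

The first value is attained by treating each layer separately. In terms of $K$, the condition $R<\psi$ reads

$$K\{P\psi(\lambda)-d\log(1/\alpha)\}>rb\log(1/\beta).$$

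Each layer supplies $P\psi$ nats, spends $d\log(1/\alpha)$ on its own loadings, and contributes the rest to the shared networks. Pooling gives no first-order gain until those contributions cover the entropy of the networks.

**Remark 2.** Exact information formulas are known for fixed rank [5] and slowly growing rank [6]. All-or-nothing transitions are known for one sparse spike [7, 8]. Many disjoint submatrices are treated up to constants in [9]. For rank proportional to the dimension, [10] gives a replica prediction, and [11, 12] discuss its limitations and propose corrections.

The capacity threshold is familiar from sparse regression with a *known* random design [13, 14]. Here both factors are unknown, and each carries a constant share of the entropy. To our knowledge, no exact threshold was available for overlapping sparse components whose number exceeds both dimensions.

**Remark 3.** Several ingredients are borrowed. Interpolation to scalar channels is standard in this area [15], and so is adding one measurement at a time [16]. Perturbation by weak side information appears in [17], and the treatment of interference as Gaussian noise in [18]. The new step is Proposition 4, which holds for an arbitrary posterior and can therefore be applied to both factors along one path.

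## 4 Identifiability

Recovering $X$ does not by itself identify the factors, since a second sparse factorization could give nearly the same product. Two propositions are needed to exclude this. For a vector $w$, let $w_B$ keep the entries in $B$ and set the others to zero.

**Proposition 6.** *Let $w$ be a row of $U$, let $E=\operatorname{supp}w$, and fix $\epsilon\in(0,1)$. With probability tending to 1, we have $|E|\le2d$ and the following, with $c,C$ independent of $\epsilon$.*

*(a) Every $z\in\{0,\pm1,\pm2\}^r$ with at most $4d$ nonzero entries and $\|z\|^2\ge\epsilon d$ satisfies $\|Vz\|^2\ge cb\|z\|^2$.*

*(b) For every $y\in\mathbb R^P$, at most $d$ indices satisfy $|\langle\mathbf v_l,y\rangle|>Cb\|y\|_\infty/\sqrt m$.*

*(c) $\|V_E\|_{op}\le C\sqrt b$.*

*(d) For every $B\subset E$, the distance from $Vw_B$ to the cube $\epsilon^{1/4}\sqrt m\,[-1,1]^P$ is at most $(2\epsilon^{-1/4}|B|/d+o(1))\sqrt{db}$.*

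*Proof.* There are $e^{O(dL)}=e^{O(P)}$ vectors with entries in $\{0,\pm1,\pm2\}$ and at most $4d$ nonzero entries.

(a) The coordinates of $Vz$ are independent, with variance $\beta\|z\|^2\ge\epsilon m\to\infty$. If the inequality fails, half of them have square below $2c\beta\|z\|^2$. By the Berry–Esseen theorem, this has probability at most $2^P(2\sqrt c)^{P/2}$. Take $c$ small and use a union bound.

(b) Let $z$ have $\lceil d\rceil$ nonzero entries, each $\pm1$. Then $\mathbb E\exp(|(Vz)_j|/\sqrt m)\le C$. A union bound gives $\|Vz\|_1\le CP\sqrt m$ for all such $z$. Apply this to the $\lceil d\rceil$ largest correlations with $y$, with matching signs, and use $Pm=db$.

(c) This follows from (T3), since $b/L\to\infty$.

(d) Let $n_j^B=\sum_{l\in B}|V_{jl}|$. Apply (T3) to the matrix with entries $|V_{jl}|-\beta$, $l\in E$. For all $B$, this gives

$$\|n^B\|\le\beta|B|\sqrt P+C\sqrt{db}.$$

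Chernoff's bound also gives $\max_jn_j^E\le C(m+L)$.

Condition on $w$ and the supports of $V$. The distance in question is a convex function of the signs of $V$, with Lipschitz constant $C\sqrt{m+L}$. Its mean square is at most

$$\frac{\sum_j\mathbb E(Vw_B)_j^4}{\epsilon^{1/2}m}\le\frac{3\|n^B\|^2}{\epsilon^{1/2}m}.$$

Apply (T4) and a union bound over the at most $2^{2d}$ sets $B$. The deviation needed is $C\sqrt{d(m+L)}=o(\sqrt{db})$. □

**Proposition 7.** *Let $c_q$ be finitely many real numbers, and let $\zeta_q$ be independent Bernoulli$(\tau)$ variables with $0<\tau\le1/2$. If $\kappa>0$ and $\mathbb P(|\sum_q\zeta_qc_q|>\kappa)\le1/200$, then*

$$\Big|\sum_{|c_q|\le200\kappa}c_q\Big|\le201\kappa/\tau.$$

*Proof.* Put $\kappa_1=200\kappa$. For $0\le t\le1/\kappa_1$, the characteristic function of the sum has modulus at least $1-3/200$. Its squared modulus is at most $\exp\{-\tau\sum_q(1-\cos tc_q)\}$. Average the resulting bound over $t$, using $1-(\sin x)/x\ge\min(1,x^2)/7$. This gives

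$$\tau\sum_q\min(1,c_q^2/\kappa_1^2)\le49/200.$$

So the probability of selecting any $c_q$ with $|c_q|>\kappa_1$ is below $1/4$. By Chebyshev's inequality, the selected sum of the remaining terms is within $\kappa_1$ of its mean with probability above $3/4$. With positive probability, both events go as required and the whole sum has absolute value at most $\kappa$. That mean is therefore at most $\kappa+\kappa_1$ in absolute value. □

**Theorem 4.1.** *Assume (A1) and (A2). The following statements hold in both cases.*

*(a) If $\limsup(R-\psi)<0$, a draw $(U',V')$ from the posterior given $\mathcal D$ satisfies*

$$\min_{\pi}\frac1{rab}\sum_{l=1}^r\|\mathbf u_l\mathbf v_l^T-\mathbf u'_{\pi(l)}\mathbf v_{\pi(l)}'^T\|^2\to0\quad\text{in probability},$$

*where $\pi$ ranges over permutations of $[r]$.*

*(b) If $\liminf(R-\psi)>0$, every data-dependent list $\mathcal L$ of $e^{o(bL)}$ unit vectors in $\mathbb R^P$ satisfies*

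$$\frac1{r\sqrt b}\sum_{l=1}^r\mathbb E\max_{y\in\mathcal L}|\langle\mathbf v_l,y\rangle|\to0.$$

*The analogous statement holds for the $\mathbf u_l$.*

*Proof of (b).* Take $s=s_0L$, with $s_0>0$ fixed and small enough that the second term attains the minimum in (9). By (2) and (9),

$$I(U,V;G_s(U,V)|\mathcal D)\ge(1-o(1))sr(a+b)/2.$$

Let $\mathcal S$ record, for each $l$, the position of the best vector in the list and the sign of its correlation. Then $H(\mathcal S)=o(rbL)=o(KP)$. Proposition 2(a) gives

$$\operatorname{mmse}(U,V|\mathcal D,\mathcal S)\ge(1-o(1))r(a+b).$$

Hence $\mathbb E\|\mathbb E[(U,V)|\mathcal D,\mathcal S]\|^2=o(rb)$, and Cauchy–Schwarz completes the proof. □

*Proof of (a).* The pair $(U',V')$ has the same law as $(U,V)$. Let $w,w'$ be the first rows of $U,U'$, and let $E=\operatorname{supp}w$.

*Step 1: one layer is nearly independent of $(V,V')$.* Keep the first $K'=\lceil(1-\epsilon_0)K\rceil$ layers. For small fixed $\epsilon_0$, this smaller model is still below the threshold. Theorem 3.1 gives $H(V|\mathcal D_{\le K'})=o(KP)$.

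The remaining rows $U_{>K'}$ are independent of $(V,\mathcal D_{\le K'})$. Hence

$$I(U_{>K'};V,V')\le H(V'|\mathcal D_{\le K'})=o(KP).$$

Independence and exchangeability of the rows of $U$, together with Theorem 3.1, now give

$$I(w;V,V')=o(P),\qquad\mathbb E\|Vw-V'w'\|^2=o(db).\tag{12}$$

*Step 2: resample a small part of the layer.* Fix a small $\epsilon>0$ and put $\tau=\epsilon^{1/10}$. Below, $c$ and $C$ do not depend on $\epsilon$, while the $o(1)$ terms may.

Put each element of $E$ into $E_1$ independently with probability $\epsilon$. Write $w^1=w_{E_1}$ and $w^0=w-w^1$. Given $(V,V',w^0)$, draw an independent copy $(\tilde w^1,\tilde w')$ of $(w^1,w')$. With $z=w'-\tilde w'$, (12) gives

$$Vw^1=V\tilde w^1+V'z+e,\qquad\mathbb E\|e\|^2=o(db).\tag{13}$$

Proposition 6 applies to each of $(V,w)$, $(V,w^0+\tilde w^1)$, $(V',w')$ and $(V',\tilde w')$. Part (c) gives $\|V'z\|^2\le C\epsilon db$ with probability tending to 1. Part (a) then gives $\|z\|^2\le C_1\epsilon d$ for a constant $C_1$.

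Let $F$ keep each entry of $z$ independently with probability $\tau$. Set $F=0$ if $\|z\|^2>C_1\epsilon d$. Listing the nonzero entries of $F$ shows that $H(F)\le C\tau\epsilon P$.

*Step 3: the indices in $E_1$ cannot be guessed.* Let $l$ be uniform on $E_1$, which has $(1+o_p(1))\epsilon d$ elements. Let $\mathcal L\subset[r]$ have size $O(d)$ and be a function of $(V,V',\tilde w^1,\tilde w',F)$.

Given $w^0$, the entries of $w^1$ are independent, and each is nonzero with probability at most $\alpha$. By (T2) and (12),

$$\tfrac12\log(1/\alpha)\,\mathbb E|\mathcal L\cap E_1|\le I(w^1;\mathcal L|w^0)+O(d\sqrt\alpha)\le H(F)+o(P).$$

Thus

$$\mathbb P(l\in\mathcal L)\le C\tau+o(1).\tag{14}$$

Let $y$ be either $V\tilde w^1$ or $V'F$. Let $\bar y$ be its projection onto the cube $2\epsilon^{1/4}\sqrt m\,[-1,1]^P$. The vector $F$ is a restriction of $w'$ minus a restriction of $\tilde w'$, each to at most $C_1\epsilon d$ indices. In both cases, Proposition 6(d) gives

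$$\|y-\bar y\|\le C\epsilon^{3/4}\sqrt{db}$$

with probability tending to 1. By Proposition 6(c), the average of $\langle\mathbf v_l,y-\bar y\rangle^2$ over $l\in E_1$ is then at most $C\epsilon^{1/2}b^2$.

Apply (14) to the $\lceil d\rceil$ columns most correlated with $\bar y$. Outside this list, Proposition 6(b) gives $|\langle\mathbf v_l,\bar y\rangle|\le C\epsilon^{1/4}b$. Markov's inequality therefore yields, for small $\epsilon$,

$$\mathbb P(|\langle\mathbf v_l,y\rangle|>\tau^2b)\le C\tau+o(1),\qquad y\in\{V\tilde w^1,\ V'F\}.\tag{15}$$

*Step 4: large overlaps account for $\mathbf v_l$.* Put $c_q=w_lz_q\langle\mathbf v_l,\mathbf v'_q\rangle$. A variance calculation gives $w_l\langle\mathbf v_l,Vw^1\rangle=b+o_p(b)$, since the cross terms have variance $O(mb)$. Proposition 6(c) gives $\langle\mathbf v_l,e\rangle=o_p(b)$.

By (13) and the first case of (15), we have $\sum_qc_q\ge(1-2\tau^2)b$ outside an event of probability $C\tau+o(1)$.

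Now condition on everything except the subsampling that defines $F$. The second case of (15) and Markov's inequality show that Proposition 7 applies with $\kappa=\tau^2b$, again outside probability $C\tau+o(1)$. Therefore

$$\sum_{|c_q|>200\tau^2b}c_q\ge(1-C\tau)b\tag{16}$$

with probability at least $1-C\tau-o(1)$.

Write $q\sim l$ if the supports of $\mathbf v_l$ and $\mathbf v'_q$ share at least $\tau^2b$ points. Every $q$ in (16) satisfies $q\sim l$. Let $\mathcal R$ be the event that $U,V,U',V'$ are all regular. On $\mathcal R$, each index has at most $3/\tau^2$ neighbors, and

$$\sum_{q\sim l}|\langle\mathbf v_l,\mathbf v'_q\rangle|\le(1+o(1))b,\qquad\sum_{q\sim l}|\langle\mathbf u_l,\mathbf u'_q\rangle|\le(1+o(1))a.\tag{17}$$

Apply (14) to the neighbors of $\operatorname{supp}\tilde w'$, using the empty list if there are more than $6d/\tau^2$ of them. Outside probability $C\tau+o(1)$, we obtain $z_q=w'_q$ for all $q\sim l$. By (16) and (17), the neighbors omitted from (16) then contribute at most $C\tau b$ in absolute value. Hence

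$$\sum_{q\sim l}w_lw'_q\langle\mathbf v_l,\mathbf v'_q\rangle\ge(1-C\tau)b\tag{18}$$

with probability at least $1-C\tau-o(1)$.

*Step 5: sum over layers.* The index $l$ is uniform on $E$. On $\mathcal R$, the left side of (18) is at most $(1+o(1))b$ in absolute value. Taking expectations and summing over the exchangeable layers gives

$$\mathbb E\Big[1_{\mathcal R}\sum_l\sum_{q\sim l}\langle\mathbf u_l,\mathbf u'_q\rangle\langle\mathbf v_l,\mathbf v'_q\rangle\Big]\ge(1-C\tau-o(1))rab.$$

Let $M_l=\max_q(\langle\mathbf u_l,\mathbf u'_q\rangle\langle\mathbf v_l,\mathbf v'_q\rangle)_+/(ab)$, which is at most $1+o(1)$ on $\mathcal R$. By (17) and Cauchy–Schwarz, the inner sum is at most $(1+o(1))ab\sqrt{M_l}$. Letting $\epsilon\to0$ shows that $r^{-1}\sum_l(1-M_l)\to0$ in probability.

Thus all but $o_p(r)$ true components have a match at squared distance $o(ab)$. Distinct true components are at squared distance $(2+o(1))ab$ on $\mathcal R$, so these matches are distinct. Extend them to a permutation. Each remaining pair costs $O(ab)$. □

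**Remark 4.** The identifiability discussion in [1] assumes that the networks are linearly independent, and concerns at most $K$ of them. Here $r$ is much larger than both $K$ and $P$, and sparsity of both factors supplies the identification.

Earlier work treats noiseless square dictionaries [19], stable recovery of one-sided sparse factorizations from structured sample sets [20], and deterministic conditions for exact two-factor identifiability [21]. Theorem 4.1 locates the threshold at each fixed signal-to-noise ratio. The use of a small random subsample as a description in Steps 2 and 3 resembles the fingerprint method of [22].

## 5 Next

- Remove the restrictions $a\asymp b$ and $\max(a,b)\ll\sqrt{\min(K,P)}$, and allow unequal nonzero magnitudes.
- Treat an unknown $\Theta_0$ and the regime $n\asymp p$, where Proposition 3 no longer applies.
- Determine how close a polynomial-time method, or the constrained likelihood estimator of [1], can come to the threshold.

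## References

[1] J. Hu. Graphic Lasso: Possible Accuracy for Multi-Layer Model. Note, January 8, 2021.

[2] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[3] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016. Corollary 3.12 and Remark 3.13.

[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013. Theorem 6.10.

[5] M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields*, 2019.

[6] J. Barbier, J. Ko, A. Rahman. A multiscale cavity method for sublinear-rank symmetric matrix factorization. 2024.

[7] J. Barbier, N. Macris, C. Rush. All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. NeurIPS, 2020.

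[8] J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. NeurIPS, 2020.

[9] Y. Chen, J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016.

[10] F. Krzakala, M. Mézard, L. Zdeborová. Phase diagram and approximate message passing for blind calibration and dictionary learning. arXiv:1301.5898.

[11] A. Maillard, F. Krzakala, M. Mézard, L. Zdeborová. Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.*, 2022.

[12] J. Barbier, F. Camilli, J. Ko, K. Okajima. Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance. *Phys. Rev. X*, 2025.

[13] A. Joseph, A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inf. Theory*, 2012.

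[14] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT, 2019.

[15] J. Barbier, N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Relat. Fields*, 2019.

[16] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.

[17] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[18] A. Lapidoth. Nearest neighbor decoding for additive non-Gaussian noise channels. *IEEE Trans. Inf. Theory*, 1996.

[19] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. arXiv:1206.5882.

[20] C. Garfinkle, C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. arXiv:1606.06997.

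[21] L. Zheng, E. Riccietti, R. Gribonval. Identifiability in two-layer sparse matrix factorization. arXiv:2110.01235.

[22] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
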